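# A Sharp Threshold for the Approximation Resistance of MAX SAT with Binary and Long Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract**

In MAX SAT we are given weighted clauses and must satisfy as much weight as possible. Asano and Williamson obtained their approximation algorithms by proving a guarantee $\gamma_k$ for each clause length $k$ and trading these guarantees against one another. We study when no such trade can improve on a random assignment. For every sufficiently large $k$, consider almost satisfiable instances with a fraction $p$ of the weight on 2-clauses and the rest on $k$-clauses. We show that beating a random assignment is NP-hard if
$$p\le \frac{k(k-3)}{2^{k-1}+k(k-3)},$$
and is possible in polynomial time otherwise. The threshold extends to mixtures of many lengths that have few unit clauses and whose long clauses are long enough on average. For all mixtures without unit clauses, we determine the critical weight of 2-clauses within a factor of 2. It follows that, unless NP $\subseteq$ BPP, a guarantee $\gamma_2=3/4+\epsilon$ forces $1-\gamma_k\ge 2^{-k}(1+2k(k-3)\epsilon)$ for all large $k$. The coefficient $2k(k-3)$ is best possible. We do not use the Unique Games Conjecture.

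## 1 Introduction

An instance of MAX SAT is a set of clauses with positive weights. A *$k$-clause* is a disjunction of $k$ literals on distinct variables. The *value* of a truth assignment is the weight of the clauses it satisfies, and its *loss* is the weight of the others.

Johnson [14] gave a 1/2-approximation algorithm, which matches the expected value of a uniformly random assignment. Yannakakis [18] and Goemans and Williamson [9] reached 3/4, and semidefinite programming went beyond this [10]. Asano and Williamson [2] obtained .7846, and .8331 under a conjecture of Zwick [20]. The proved ratio later rose to .7877 [1], to .7968 [4], and recently to 5/6 [8]. Håstad [13] showed that beating 7/8 is NP-hard, and Karloff and Zwick [15] attained 7/8 for clauses of length at most 3. Brakensiek, Huang, Potechin and Zwick [6] have lowered the upper bound for MAX SAT to .8734 under the Unique Games Conjecture.

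Our starting point is the form of the analysis in [2]. Let $w_k$ be the total weight of the $k$-clauses. An algorithm has *guarantees* $\gamma_1,\gamma_2,\ldots\in[0,1]$ if its expected value is always at least $\sum_k\gamma_kW_k$. Here $W_k\le w_k$ is the weight of $k$-clauses satisfied by an optimal assignment, or credited by an optimal solution of a relaxation. A random assignment has $\gamma_k=1-2^{-k}$. The algorithms of [2] gain over this on short clauses and lose on long ones, and the best of them is found by a linear program with one constraint for each length. A dual solution of such a program is a distribution of weight over the lengths. We ask for which distributions the losses must cancel the gains, whatever algorithm is used.

Call the rational vector $w=(w_1,\ldots,w_K)$ the *type* of an instance. The *mass* of a $k$-clause is $2^{-k}$ times its weight, and we write $u_k=2^{-k}w_k$. A random assignment has expected loss $\rho(w)=\sum_ku_k$. We call a number $L$ *hard* for $w$ if, for every small $\varepsilon>0$, it is NP-hard to distinguish instances of type $w$ with minimum loss at most $\varepsilon$ from those with minimum loss at least $L-\varepsilon$. The type is *resistant* if $\rho(w)$ is hard for it. Put
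$$\Delta(w)=\sum_{k\ge1}k(k-3)\,u_k,\qquad U=\sum_{k\ge4}u_k .$$

Our main result (Theorem 3.2) gives an absolute constant $C_0$ with the following property. Assume P $\ne$ NP, and suppose that
$$u_1\le U\qquad\text{and}\qquad \sum_{k\ge4}k^2u_k\ge C_0U. \tag{1}$$
Then
$$w\text{ is resistant}\iff\Delta(w)\ge0 .$$
The second condition in (1) holds, for example, when every length that occurs is at most 3 or at least $\sqrt{C_0}$. For arbitrary lengths and $u_1=0$, we prove resistance whenever $u_2$ is at most half the value that makes $\Delta=0$. Figure 1 shows the case of two lengths.

| $k$ | resistant if $p$ is at most | not resistant if $p$ exceeds |
|---|---|---|
| 3 | 0 [13] | 0 [15] |
| 4 | 1/5 | 1/3 |
| 5 | 3/11 | 5/13 |
| 6 | 3/11 | 9/25 |
| all large $k$ | $\frac{k(k-3)}{2^{k-1}+k(k-3)}$ | $\frac{k(k-3)}{2^{k-1}+k(k-3)}$ |

Figure 1: Types with $w_2=p$ and $w_k=1-p$. The last column assumes P $\ne$ NP.

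These results limit the guarantees of every polynomial-time algorithm (Corollary 3.4). Suppose that $\gamma_2=(3+\tau)/4$ with $\tau\ge0$. Unless NP $\subseteq$ BPP,
$$1-\gamma_k\ge\frac18\Big(\frac{1+\sqrt\tau}2\Big)^{k-2}\quad(k\ge4),\qquad 1-\gamma_k\ge2^{-k}\Big(1+\frac{k(k-3)}2\tau\Big)\quad(k\text{ large}).$$
The two algorithms of [2] have $\gamma_2\approx.7846$ and, conjecturally, $\gamma_2\approx.8405$. No algorithm that matches them on 2-clauses can make $1-\gamma_k$ decay faster than $.68^k$ and $.80^k$, respectively. The second inequality is tight up to $O_k(\tau^2)$.

The algorithmic half of the threshold adapts known ideas. It optimizes the linear and quadratic Fourier terms together, as Hast [12] does. It rounds with small biases, in the manner of Charikar and Wirth [7] and of Zwick's outward rotations [20]. The quadratic inequality behind it is standard, and is also a constraint of the relaxation in [8].

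The new part is the hardness. Halperin and Zwick [11] and Brakensiek et al. [6] give integrality gaps for particular mixtures of lengths. We borrow two of their devices: large families of interchangeable variables, and solutions that make one literal or all literals of a clause true. The closest result we know is in [5]. It plays not-all-equal clauses of lengths 3 and 5 against each other through their quadratic terms, under the Unique Games Conjecture. These works bound approximation ratios and do not determine the resistant types of MAX SAT.

Our reductions are gadget reductions, in the tradition of [17], from Håstad's theorem on linear equations. The usual criteria for resistance [3, 16] give hard instances in which every assignment has about the random value. In our instances some assignments are far worse than random, and we must prove that none is better.

The result thus gives an exact answer, with NP-hardness, for instances that mix short and long clauses. It has two limitations. The constant $C_0$ from our proof is large, so the exact threshold for small $k$ remains open. Also, our hard instances are almost satisfiable rather than satisfiable.

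Section 2 proves the bounds that hold for all lengths. Section 3 proves the sharp threshold.

## 2 Bounds for All Clause Lengths

We represent true by $1$ and false by $-1$, so a literal is a variable or its negative. A clause $C=\ell_1\vee\cdots\vee\ell_k$ of mass $\mu_C$ contributes
$$\mu_C\prod_{i=1}^k(1-\ell_i) \tag{2}$$
to the loss. The terms of degree one and two in the product sum to $q_C=-\sum_i\ell_i+\sum_{i<j}\ell_i\ell_j$. If exactly $t$ literals are true, then $\sum_i\ell_i=2t-k$, and so
$$q_C=\frac{k(k-3)}2-2(t-1)(k-t). \tag{3}$$
Thus a satisfied clause has $q_C\le k(k-3)/2$. Equality holds when $t=1$ or $t=k$, and we then call the clause *tight*.

**Theorem 2.1** Fix $K$ and $0<\tau\le1/(2K^2)$. For instances with clauses of length at most $K$, there is a randomized polynomial-time algorithm with guarantees
$$\gamma_k=1-2^{-k}\Big(1+\frac{k(k-3)}2\tau\Big)-O_K(\tau^2).$$
If a type $w$ of total weight 1 has $\Delta(w)<0$, then on instances with small enough minimum loss one can attain expected loss $\rho(w)-\Omega_K(\Delta(w)^2)$. Such a type is not resistant unless P = NP.

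**Theorem 2.2** Let $k\ge3$, and define the polynomial $\psi_k$ by $\psi_k(x^2)=\frac12\big((1+x)^{k-2}+(1-x)^{k-2}\big)$. In each statement, the masses not mentioned are zero.

1. If $u_k=1$ and $u_2=\theta$, then $\min_{0\le y\le1}\{\psi_k(y)+\theta(1-y)\}$ is hard. In particular, the type is resistant if $\theta\le\binom{k-2}2$.
2. If $u_k=1$ and $u_1\le k-3$, then the type is resistant.

Hard values scale with the weights, and they add under disjoint unions of instances. Hence resistant types are closed under nonnegative rational combinations. Since $\binom{k-2}2\ge k(k-3)/4$ for $k\ge4$, Part 1 gives the factor of 2 claimed in the introduction.

We begin with the algorithm.

**Proof of Theorem 2.1:** Scale the total weight to 1. Introduce a unit vector $v_0$ and a unit vector $v_\ell$ for each literal, with $v_{-\ell}=-v_\ell$. By semidefinite programming, minimize
$$q(v)=\sum_C\mu_C\Big(-\sum_iv_0\cdot v_{\ell_i}+\sum_{i<j}v_{\ell_i}\cdot v_{\ell_j}\Big)$$
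to within $\tau$. Choose a standard Gaussian vector $g$. Set the variables independently, giving the literal $\ell$ the mean $\tau\,v_0\cdot v_\ell+\sqrt\tau\,g\cdot v_\ell$, truncated to $[-1,1]$.

First ignore the truncation and expand (2). Odd powers of $\sqrt\tau$ have odd degree in $g$, so they vanish in expectation. The expected loss is therefore
$$\sum_C\mu_C+\tau\,q(v)+O_K(\tau^2). \tag{4}$$
Truncation affects $\ell$ only if $|g\cdot v_\ell|>1/(2\sqrt\tau)$. By the Gaussian tail bound and the Cauchy–Schwarz inequality, its effect is also $O_K(\tau^2)$.

We have $q(v)\le\sum_C\mu_Cq_C+\tau$, where $q_C$ is evaluated at an optimal assignment. By (3), a clause satisfied by this assignment contributes at most $\mu_C(1+\tau k(k-3)/2)$ to the resulting bound. Any other clause contributes $\mu_C(1+\tau k(k+1)/2)$, which is at most its weight. The optimum is at least 1/2, so the error term can be absorbed into the $\gamma_k$. This proves the guarantees.

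Now let $\Delta=\Delta(w)<0$. If the minimum loss is at most $\varepsilon$, then (3) gives $\min q\le\Delta/2+\varepsilon$. On the other hand, suppose that $q(v)\le\Delta/4$, and let $\tau$ be a small multiple of $|\Delta|$. Then (4) is at most $\rho(w)-\Omega_K(\Delta^2)$. For small $\varepsilon$, an approximation to $\min q$ therefore distinguishes the two cases in the definition of resistance. $\square$

Our reductions start from the following theorem of Håstad [13]. A *system* is a list of equations $\ell_1\ell_2\ell_3=1$, each on three distinct variables. For every $\delta>0$ it is NP-hard to distinguish the following two kinds of system.

- **Yes:** some assignment satisfies at least a $1-\delta$ fraction of the equations.
- **No:** under every assignment, the average of $\ell_1\ell_2\ell_3$ over the equations lies in $[-\delta,\delta]$.

The bound is two-sided because negating all variables negates the average. By multilinearity, it also holds when the variables take values in $[-1,1]$.

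Let $\Sigma=\{\sigma\in\{\pm1\}^3:\sigma_1\sigma_2\sigma_3=1\}$. A *gadget* is a finite set of clauses with nonnegative rational masses, on variables $s,x_1,x_2,x_3$ and possibly some auxiliary variables. In a gadget, a variable may occur several times in a clause, with either sign, and every occurrence counts toward the length. We identify a clause with its product in (2), and a gadget with the sum $G$ of the terms (2). For example, $(1-s)(1+x_1)^{k-1}$ is a $k$-clause and $1-x_1^2$ is a 2-clause. Every term is nonnegative when the variables lie in $[-1,1]$, and $G(0)$ is the total mass.

A gadget is *complete* if, for each $\sigma\in\Sigma$, it has a satisfying assignment with $s=1$ and $x=\sigma$. Given a system, take one copy of the gadget for each equation and substitute the literals of the equation for $x_1,x_2,x_3$. All copies share $s$, and each has its own auxiliary variables. Let $\bar G$ be the average of these copies.

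**Lemma 2.3** Let $G$ be a complete gadget. Suppose that there is a constant $\Gamma$ such that, for all small $\delta$ and all No systems, $\bar G\ge L-\Gamma\delta$ whenever the variables lie in $[-1,1]$. Then $L$ is hard for the type of $G$.

**Proof:** Replace every variable of $\bar G$ by $N$ copies. Replace every $k$-clause by all the clauses obtained by giving its $k$ literals pairwise distinct copy indices, and divide its weight equally among them. The result is an instance of MAX SAT with the type of $G$. Let $W$ be its total weight and $K$ its largest clause length.

For a Yes system, set $s=1$, use completeness on each satisfied equation, and give all copies of a variable the same value. The loss is at most $\delta W$.

For a No system, take any assignment and average it over the copies of each variable. If the copy indices were chosen independently, the loss would equal $\bar G$ at these averages. Requiring distinct indices changes the loss by at most $WK^2/N$. Now take $\delta$ small and $N$ large. $\square$

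**Proof of Theorem 2.2:** For Part 1, let $\varphi(x)=\frac12\big((1+x)^{k-2}-(1-x)^{k-2}\big)$. Consider the complete gadget
$$\frac14\sum_{\sigma\in\Sigma}(1-\sigma_1x_1)^{k-2}(1-\sigma_2x_2)(1-\sigma_3x_3)+\theta(1-x_1^2)=\psi_k(x_1^2)+\theta(1-x_1^2)-\varphi(x_1)x_2x_3,$$
and average it over the three cyclic shifts of the indices.

We must bound the average of the last term. For a No system, let $f(p)$ be the average of $\ell_1\ell_2\ell_3$ at the point $p$, and let $F$ be the symmetric trilinear form with $F(p,p,p)=f(p)$. We have
$$6F(p',p,p)=f(p'+p)+f(p'-p)-2f(p').$$
Hence $|F(p',p,p)|\le3\delta$ when $p$ and $p'$ have entries in $[-1,1]$. The function $\varphi$ is odd and is bounded by $2^{k-3}$ on $[-1,1]$. So the last term averages to at most $3\cdot2^{k-3}\delta$ in absolute value, and Lemma 2.3 applies. The claim of resistance follows from $\psi_k(y)\ge1+\binom{k-2}2y$.

For Part 2, note that $\frac14\sum_{\sigma\in\Sigma}\prod_j(1-\sigma_jx_j)=1-x_1x_2x_3$. Thus
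$$(1+s)^{k-3}(1-x_1x_2x_3)+(k-3)(1-s)$$
is a complete gadget of mass $k-2$. By Bernoulli's inequality, $\bar G\ge k-2-2^{k-3}\delta$ for a No system. This settles $u_1=k-3$. Smaller values follow by combining this type with the case $\theta=0$ of Part 1. $\square$

## 3 The Sharp Threshold

At $\Delta=0$ there is no slack in (3), so we build a gadget in which every clause is tight in the intended solutions. The gadgets of Section 2 do not have this property for $k\ge4$. Tightness is costly: the quadratic part of our gadget will vanish on the span of the intended solutions, so it cannot control the cubic terms there. We choose the masses so that the only cubic term left on this span is $x_1x_2x_3$, which averages out in a No system. Terms of degree at least four then dominate near the origin. Far from the origin, we use the fact that a No system has many violated equations.

Throughout this section $k$ is sufficiently large, and the constants in $O(\cdot)$ are absolute. We write $G^{(i)}$ for the homogeneous part of $G$ of degree $i$.

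### 3.1 The intended solutions

The gadget has eight variables: $s$, $x=(x_1,x_2,x_3)$, and an auxiliary variable $a_\sigma$ for each $\sigma\in\Sigma$. Let $V$ be the set of the seven variables other than $s$. For $\sigma\in\Sigma$, the *intended solution* sets $s=1$, $x=\sigma$ and $a_\sigma=1$, and sets the other auxiliary variables to $-1$.

For $j\in\{1,2,3\}$ and $e=\pm1$, exactly two vectors $\sigma,\sigma'\in\Sigma$ have $j$th coordinate $-e$. We call $\{ex_j,a_\sigma,a_{\sigma'}\}$ a *triple*. There are six triples, one for each pair $\{\sigma,\sigma'\}$. Every intended solution makes exactly one literal of every triple true.

For a triple $T$ let $d_T=s+\sum_{\ell\in T}\ell$, and let $d$ be the vector of these six linear forms. They all vanish on the subspace
$$\mathcal N=\Big\{a_\sigma=\tfrac12(\sigma\cdot x-s)\ \text{ for all }\sigma\in\Sigma\Big\},$$
which contains the intended solutions. Conversely, the four numbers $a_\sigma$ are determined by their pairwise sums. Hence, at every point,
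$$\big|a_\sigma-\tfrac12(\sigma\cdot x-s)\big|=O(\|d\|). \tag{5}$$
On $\mathcal N$, direct expansion gives
$$\sum_\sigma a_\sigma^2=\|x\|^2+s^2,\qquad \sum_\sigma a_\sigma^3=3x_1x_2x_3-\tfrac32\,s\|x\|^2-\tfrac12\,s^3. \tag{6}$$

Each step of the construction will be invariant under permuting the $x_j$ and under negating two of them, with the $a_\sigma$ permuted accordingly. Therefore, after each step, the restriction of $G^{(3)}$ to $\mathcal N$ has the form
$$A\,s^3+B\,s\|x\|^2+c\,x_1x_2x_3. \tag{7}$$

### 3.2 The gadget

To handle mixtures of lengths, we let the gadget carry some shorter clauses. Its parameters are rational numbers $b\in[0,1]$ and $u_4,\ldots,u_{k-1}\ge0$ with
$$\sum_{j=4}^{k-1}2^ju_j\le k^5. \tag{8}$$
For the lengths 2 and $k$ alone, all these parameters are zero.

**Step 1 (the constraints).** For each triple $T=\{\ell_1,\ell_2,\ell_3\}$, with indices taken modulo 3, include
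$$\begin{aligned}
&6(1+s)^{k-3}\prod_i(1-\ell_i)+\sum_i(1-\ell_i)^{k-2}(1+\ell_{i+1})(1+\ell_{i+2})\\
&\qquad+5(k-1)\sum_i(1+\ell_i)(1+\ell_{i+1})+(9k-12)\sum_i(1-s)(1-\ell_i).
\end{aligned} \tag{9}$$
Also include
$$\sum_{j=1}^3(1+s)^{k-2}(1-x_j^2)+\sum_{v\in V}(1-s)\big[(1-v)^{k-1}+(1+v)^{k-1}\big]. \tag{10}$$

In (9), the coefficients of $\ell_i$, of $\ell_i\ell_{i+1}$ and of $s\ell_i$ are, respectively,
$$\begin{aligned}
-6+(4-k)+10(k-1)-(9k-12)&=0,\\
6+(5-2k)+5(k-1)&=3k+6,\\
-6(k-3)+(9k-12)&=3k+6.
\end{aligned}$$
The terms of degree one or two in (10) are multiples of $s$ and of squares of variables. Consequently,
$$G^{(1)}\text{ is a multiple of }s,\qquad G^{(2)}=\frac{3k+6}2\|d\|^2+h_ss^2+\sum_{v\in V}h_vv^2 \tag{11}$$
for some numbers $h_s$ and $h_v$. The later steps preserve this form.

In $G^{(3)}$, the coefficient of $s^3$ is $O(k^3)$. The coefficient of each $a_\sigma^3$ is $-3\binom{k-2}3$, since $a_\sigma$ lies in three triples. The terms $x_j^3$ cancel, and all other coefficients are $O(k^2)$. By (6), we have $B=\frac92\binom{k-2}3+O(k^2)$ in (7).

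**Step 2 (cancelling $s\|x\|^2$).** Add
$$\eta\sum_{\sigma}(1-s)\big[(1+a_\sigma)^{k-1}+(k-1)(1-a_\sigma)\big].$$
The bracket has no linear term, so (11) is preserved. The added cubic part is $\eta\sum_\sigma\big[\binom{k-1}3a_\sigma^3-\binom{k-1}2sa_\sigma^2\big]$. By (6), it lowers $B$ by $\eta\big[\frac32\binom{k-1}3+\binom{k-1}2\big]$. Choose $\eta$ so that $B=0$. Then $\eta=3+O(1/k)$ is positive, and the coefficient of $a_\sigma^3$ becomes $O(k^2)$.

The $k$-clauses added so far have total mass $36+18+3+14+4\eta\le90$.

**Step 3 (cancelling the squares).** For each $v\in V$ we have $(k-1)(k-2)-O(k)\le h_v=O(k^2)$. Add $h_v(1-v^2)$, which removes the term $h_vv^2$ from (11).

At this point the coefficient of $s$ is $O(k)$, $h_s=O(k^2)$, and $A=O(k^3)$.

**Step 4 (the shorter clauses).** Let $\alpha_j=(j+1)/(2j-2)$, which lies between $1/2$ and $1$. Add
$$J(s)=\sum_{j=4}^{k-1}u_j\big[\alpha_j(1-s)(1+s)^{j-1}+(1-\alpha_j)(1-s)^j\big].$$
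We will use the expansion
$$(1-s)(1+s)^{j-1}=1+(j-2)s+\frac{(j-1)(j-4)}2s^2+\frac{j-6}j\binom j3s^3+\cdots. \tag{12}$$
It shows that the $j$th bracket has linear coefficient 1, a nonnegative quadratic coefficient, and cubic coefficient $\binom j3(1-4\alpha_j)/j<0$. By (8), the absolute values of the coefficients of $J$ sum to at most $k^5$. So now $-O(k^5)\le A\le O(k^3)$.

**Step 5 (cancelling $s^3$).** Add $P(1-s)(1+s)^{k-1}+Q(1-s)^k$, where
$$P+Q=2k^3,\qquad Q=\frac{k-6}kP+A\Big/\binom k3 .$$
Both $P$ and $Q$ are $k^3+O(k^2)$. By (12), this step removes $s^3$ from (7). It raises the coefficient of $s$ by
$$(k-2)P-kQ=4P-kA\Big/\binom k3\ \ge\ 4k^3-O(k^2).$$
The $k$-clauses now have total mass $M_k=2k^3+O(1)$, which depends only on $k$. With $U=M_k+\sum_{j=4}^{k-1}u_j$, the coefficient $\lambda$ of $s$ satisfies $U\le\lambda=O(k^5)$.

**Step 6 (cancelling $s$ and $s^2$).** Add $bU(1-s)+\frac12(\lambda-bU)(1-s)^2$, which removes the linear term. After this, $Q\binom k2-O(k^2)\le h_s=O(k^5)$. Finally add $h_s(1-s^2)$.

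**Lemma 3.1** The resulting gadget $G$ is complete and has the following properties.

1. $G(0)=O(k^5)$, $G^{(1)}=0$, and $G^{(2)}=\frac{3k+6}2\|d\|^2$.
2. All coefficients of $G^{(3)}$ are $O(k^2)$. On $\mathcal N$ it equals $c\,x_1x_2x_3$, where $c=O(k^2)$.
3. The masses of lengths $1$, $3$ and $k$ are $bU$, $0$ and $M_k\le3k^3$. The mass of length $j$ is $u_j$ for $4\le j<k$. The mass of length 2 is the one that makes $\Delta=0$.

**Proof:** All masses are nonnegative and rational, and Part 1 was established in the construction. For Part 2, Steps 2 and 5 leave only $c\,x_1x_2x_3$ in (7). Since Step 2, every cubic coefficient except that of $s^3$ has been $O(k^2)$, and so $c=O(k^2)$. The form $G^{(3)}$ vanishes at the point of $\mathcal N$ with $s=1$ and $x=0$. Hence the coefficient of $s^3$ is $O(k^2)$ as well.

Next we check that every clause is tight in every intended solution. The clauses of length at most 2 are satisfied, and hence tight. The longer clauses are of three kinds.

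- The first clause of (9) and the clauses $(1+s)^{k-2}(1-x_j^2)$ have exactly one true literal.
- A clause $(1-\ell_i)^{k-2}(1+\ell_{i+1})(1+\ell_{i+2})$ has all its literals true if $\ell_i$ is true, and exactly one otherwise.
- Every other clause consists of $s$ and repetitions of a single literal, so it has one or all literals true.

Thus $G$ is complete. By (3), the value of $G^{(1)}+G^{(2)}$ at an intended solution is $\Delta/2$. By Part 1 this value is zero, since $d=0$ there. The other masses in Part 3 can be read from the construction. $\square$

### 3.3 Analysis

We can now state the main theorem.

**Theorem 3.2** There is an absolute constant $C_0$ such that the following holds for every type $w$ satisfying (1). If $\Delta(w)\ge0$, then $w$ is resistant. If $\Delta(w)<0$, then $w$ is not resistant unless P = NP.

The proof rests on the soundness of the gadget.

**Lemma 3.3** There is an absolute constant $k_0$ such that, for all $k\ge k_0$, all parameters satisfying (8), and all No systems with $\delta\le1/3$,
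$$\bar G\ \ge\ G(0)+s^4-|c|\,\delta$$
whenever the variables lie in $[-1,1]$.

**Proof:** Recall that all copies of the gadget share the value of $s$. For $s\le1/2$ we prove that every copy satisfies
$$G\ \ge\ G(0)+s^4+c\,x_1x_2x_3, \tag{13}$$
and the lemma follows by averaging. For $s>1/2$ we bound $\bar G$ directly. Within one copy, let $m$ be the largest absolute value of the eight variables. Put $m_0=10^{-4}$.

*Case 1: $m\le m_0$.* The cubic form $G^{(3)}-c\,x_1x_2x_3$ has coefficients $O(k^2)$ and vanishes on $\mathcal N$. By (5), we can reach $\mathcal N$ by moving the auxiliary variables a distance $O(\|d\|)$, with all coordinates staying at most $2m$ in absolute value. Hence
$$|G^{(3)}-c\,x_1x_2x_3|\le O(k^2)\,m^2\|d\|\le\frac{3k+6}2\|d\|^2+O(k^3)\,m^4,$$
by the inequality of arithmetic and geometric means. With Lemma 3.1, this gives
$$G^{(1)}+G^{(2)}+G^{(3)}\ge c\,x_1x_2x_3-O(k^3)\,m^4. \tag{14}$$

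We turn to the terms of degree at least four. Let $R_n(z)=\sum_{i\ge4}\binom niz^i$ and $R=R_{k-1}$. By Taylor's theorem, $R_n(z)\ge0$ for $z\ge-1$. Every $k$-clause of the gadget has the form $(1+z)^{k-r}\prod_{i=1}^r(1+y_i)$, where $1\le r\le3$ and $z,y_1,\ldots,y_r$ are literals. Its terms of degree at least four sum to
$$R_{k-r}(z)+\sum_{\emptyset\ne I\subseteq\{1,\ldots,r\}}\ \prod_{i\in I}y_i\sum_{n\ge4-|I|}\binom{k-r}nz^n. \tag{15}$$

Suppose that these literals are at most $t\le m_0$ in absolute value. Put $S_i=\sum_{n\ge i}\binom{k-1}nt^n$, so that $S_4=R(t)$. For $i\le3$ and large $k$,
$$tS_i=\binom{k-1}it^{i+1}+tS_{i+1}\le\Big(\frac4{k-4}+m_0\Big)S_{i+1}\le2m_0S_{i+1}.$$
The summand indexed by $I$ in (15) is therefore at most $t^{|I|}S_{4-|I|}\le2m_0R(t)$ in absolute value. There are at most seven summands, so (15) is at least
$$R_{k-r}(z)-14m_0R(t). \tag{16}$$

Apply (16) with $t=m$ to the $k$-clauses of Steps 1 and 2. They have total mass at most 90, and they include $(1-s)(1\pm v)^{k-1}$ with mass 1 for each $v\in V$. So they contribute at least
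$$\sum_{v\in V}R(|v|)-1260\,m_0R(m).$$
Apply (16) with $t=|s|$ to the two clauses of Step 5. The terms of degree at least four in $J$ sum to at least $-k^5s^4$. Since $R(|s|)\ge\binom{k-1}4s^4$, Steps 4 and 5 together contribute at least
$$\big(\min\{P,Q\}-28m_0k^3\big)R(|s|)-k^5s^4\ \ge\ R(|s|).$$
One of the eight variables has absolute value $m$. The terms of degree at least four in $G$ therefore sum to at least
$$\tfrac34R(m)\ge\tfrac34\binom{k-1}4m^4.$$
For large $k$, this is at least $s^4$ plus the error term in (14). This proves (13).

*Case 2: $m>m_0$ and $s\le1/2$.* Some clause of (10) or of Step 5 has mass at least 1 and takes the value $(1-s)(1+m)^{k-1}$. All other clauses are nonnegative, so $G\ge\frac12(1+m_0)^{k-1}$. The right side of (13) is $O(k^5)$. Hence (13) holds for large $k$.

*Case 3: $s>1/2$.* Round each variable of the system to its sign, breaking ties arbitrarily. Since this is a No system, at least a $(1-\delta)/2\ge1/3$ fraction of the equations are violated. We show that $G\ge(3/2)^{k-3}$ in the copy of each violated equation.

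In such a copy there is $\omega\in\Sigma$ with $\omega_jx_j\le0$ for all $j$. Among the three auxiliary variables other than $a_\omega$, two are both nonpositive or both nonnegative. Call them $a_\sigma$ and $a_{\sigma'}$, and let $j$ be the coordinate in which $\sigma$ and $\sigma'$ agree. Then $\sigma_j=-\omega_j$, so $\{\omega_jx_j,a_\sigma,a_{\sigma'}\}$ is a triple. One of the following applies.

- If $a_\sigma,a_{\sigma'}\le0$, the first term of (9) is at least $6(3/2)^{k-3}$.
- If $a_\sigma,a_{\sigma'}\ge0$ and $|x_j|\ge1/2$, then $(1-\omega_jx_j)^{k-2}(1+a_\sigma)(1+a_{\sigma'})\ge(3/2)^{k-2}$.
- If $|x_j|<1/2$, then $(1+s)^{k-2}(1-x_j^2)\ge\frac34(3/2)^{k-2}$.

Thus $\bar G\ge\frac13(3/2)^{k-3}$, which exceeds $G(0)+1$ for large $k$. $\square$

**Proof of Theorem 3.2:** The statement for $\Delta<0$ is part of Theorem 2.1. Let $\Delta(w)\ge0$, and take $C_0=k_0^2+3\cdot2^{k_0}$. If $U=0$, then only 3-clauses occur, and Theorem 2.2 applies. Otherwise put $b=u_1/U$, and let
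$$\Lambda=\sum_{k\ge k_0}k^2u_k\ \ge\ 3\cdot2^{k_0}U,$$
where the inequality follows from (1).

We split the mass on lengths at least 4 into one piece for each $k\ge k_0$ with $u_k>0$. The piece for $k$ contains all of $u_k$, together with a fraction $k^2u_k/\Lambda$ of each $u_j$ with $4\le j<k_0$. After this piece is scaled by $M_k/u_k$, its shorter clauses satisfy (8), because
$$\sum_{4\le j<k_0}2^j\,\frac{M_kk^2u_j}\Lambda\le\frac{3k^5\,2^{k_0}U}\Lambda\le k^5.$$
By Lemmas 2.3, 3.1 and 3.3, the type of the gadget with these parameters is resistant.

Undo the scaling and add the pieces. We obtain a resistant type with $\Delta=0$ that agrees with $w$ on all lengths except 2 and 3. Its mass $u_2^*$ of 2-clauses is at least $u_2$, since $\Delta(w)\ge0$. The same type with its 2-clauses deleted is resistant by Part 2 of Theorem 2.2, since $b\le1$. A convex combination of these two types has mass $u_2$ on length 2. Adding mass $u_3$ of 3-clauses, which are resistant by themselves, gives $w$. $\square$

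For $w_2=p$ and $w_k=1-p$, we have $\Delta=k(k-3)2^{-k}(1-p)-p/2$. This gives the threshold in Figure 1. We now return to the guarantees $\gamma_k$.

**Corollary 3.4** Assume NP $\not\subseteq$ BPP. Suppose that a randomized polynomial-time algorithm has guarantees $(\gamma_k)$ with $\gamma_2=(3+\tau)/4$, where $0\le\tau\le1$.

1. For every $k\ge4$, $\ 1-\gamma_k\ge2^{-k}\psi_k(\tau)\ge\frac18\big(\frac{1+\sqrt\tau}2\big)^{k-2}$.
2. For every $k\ge k_0$, $\ 1-\gamma_k\ge2^{-k}\big(1+\frac{k(k-3)}2\tau+\frac{\tau^2}{3k^3}\big)$.

By Theorem 2.1, Part 2 is tight up to $O_k(\tau^2)$ for instances with clauses of length at most $k$.

**Proof:** If the minimum loss is at most $\varepsilon$, then $\sum_k(w_k-W_k)\le\varepsilon$. The expected loss of the algorithm is then at most $\sum_k(1-\gamma_k)w_k+\varepsilon$. Hence $\sum_k(1-\gamma_k)w_k\ge L$ for every $L$ that is hard for $w$. For types with lengths 2 and $k$ only, this reads
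$$(1-\tau)u_2+2^k(1-\gamma_k)u_k\ge L. \tag{17}$$
By continuity, we may use irrational masses below.

For Part 1, use Theorem 2.2 with $\theta=\psi_k'(\tau)$. The function $\psi_k$ is convex on $[0,1]$, so $L=\psi_k(\tau)+\theta(1-\tau)$. Now apply (17).

For Part 2, take the gadget of Section 3.2 with all parameters zero, and add $2\tau(1-s^2)$. Then $u_k=M_k$ and $u_2=M_kk(k-3)/2+2\tau$. Since $s^4-2\tau s^2\ge-\tau^2$, Lemmas 2.3 and 3.3 show that $L=u_k+u_2-\tau^2$ is hard. Substituting in (17) and using $M_k\le3k^3$ gives the claim. $\square$

The base of the exponential in Part 1 is optimal on almost satisfiable instances. To see this, satisfy nearly all clauses of length at most 2 by Zwick's algorithm [19], and then flip each variable with probability $(1-\sqrt\tau)/2$. A 2-clause that was satisfied fails with probability at most $(1-\tau)/4$, and any $k$-clause fails with probability at most $((1+\sqrt\tau)/2)^k$.

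Some restriction on unit clauses is necessary in Theorem 3.2. With lengths 1 and $k\ge6$ and $u_1=(k+1)u_k$, we have $\Delta>0$. Take an assignment $X$ that is optimal for the unit clauses, and give the variables independent values with means $tX$. If the minimum loss is at most $\varepsilon$, the expected loss is at most $u_1(1-t)+u_k(1+t)^k+\varepsilon$. This is below $\rho(w)$ for suitable small $t$ and $\varepsilon$. We do not know the least $k$ from which the threshold in Figure 1 is exact.
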